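\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\medskip\noindent{\it Proof. }}{\hfill$\square$\medskip}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Bh}{\widehat{\mathsf B}}
\newcommand{\ur}{\underline r}

\begin{document}
\title{\huge Time-Invariant Output Feedback Stabilization of a Class of Invertible MIMO Nonlinear Systems with Almost Linear Gain Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider square nonlinear systems that have a globally regular inversion structure, are globally and locally exponentially minimum-phase, and have a gain matrix whose leading principal minors are positive after a constant change of inputs. A time-invariant output feedback made of linear filters and saturations is shown to stabilize such a system semiglobally and to recover the input and the state of an ideal state feedback. The class includes normal forms with nontrivial zero dynamics and with unknown, unbounded multipliers that depend on the state in a triangular way. If the slowest loop has gain $\kappa$, the fastest needs only the gain $O(\kappa^{1+\epsilon})$, with a controller of order $O(1/\epsilon)$. On a family of two-channel linear plants with an unknown multiplier, we prove that this trade-off between order and exponent is optimal among linear time-invariant controllers, up to a constant factor in $\epsilon$.
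\end{abstract}

\section{Introduction}
A standard way to stabilize an uncertain minimum-phase system from output measurements is to design an ideal state feedback and then reproduce it with a fast observer and a saturation \cite{EK}. Extended high-gain observers \cite{FK} and disturbance observers \cite{BS,Tut} do this for single-input single-output systems. The method carries over to multi-input multi-output (MIMO) systems that have a vector relative degree \cite{WIS-SCL}.

Invertible MIMO systems \cite{Hirschorn,Singh} need not have a vector relative degree. Their normal form contains ``multipliers'', through which the input of one chain of integrators enters the interior of a longer chain \cite{Isidori}. State feedback designs are available whenever the inversion algorithm is globally regular and a detectability property holds \cite{Liberzon,Liu}. Output feedback designs have required more. The multipliers are constant in \cite{WIS-TAC}. They may depend on the state in a triangular way in \cite{WIMS,WILK}, but the zero dynamics must then be trivial, and the robust design of \cite{WILK} also needs a triangular gain matrix.

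The closest result is Theorem~1 of Wang and Kellett \cite{WK}, which admits nontrivial zero dynamics together with nonconstant multipliers. There the multipliers are known functions of the output, assumed bounded, and the gain matrix satisfies, on the relevant compact set,
\begin{equation}\label{eq:WKb}
|(b(x)-\Bh)\Bh^{-1}|\le\mu_0<1
\end{equation}
for a constant $\Bh$. Following \cite{AM}, each observer gain $\ell_k$ appears with power at most two. The gains constructed in the proof are, however, nested. If the chains have lengths $r_1\le\dots\le r_m$ and $\ell_m$ is proportional to $\kappa$, then
\begin{equation}\label{eq:WKgain}
\ell_1\propto\kappa^{\prod_{k=1}^{m-1}(r_{k+1}-r_k+1)} .
\end{equation}
For $r_k=k$ the exponent is $2^{m-1}$.

We improve that theorem in three respects, while keeping the controller smooth and time-invariant.
\begin{itemize}
\item \emph{Gains.} The exponent in \eqref{eq:WKgain} becomes $(1+d/N)^{m-1}$, where $d=r_m-r_1$ and the integer $N$ is free. The controller order is affine in $N$. Theorem~\ref{thm:lower} shows, for two channels and an unknown multiplier, that an excess over one that is inversely proportional to the order cannot be avoided.
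\item \emph{Plants.} A globally regular inversion structure replaces the normal form. This admits unknown, unbounded, triangularly state-dependent multipliers together with nontrivial zero dynamics. Condition \eqref{eq:WKb} is relaxed to positivity of the leading principal minors of $b(x)\Bh^{-1}$. A minimum-phase assumption is retained.
\item \emph{Conclusion.} Convergence is exponential, and after an arbitrarily short transient the input is within $O(\kappa^{-N})$ of an ideal state feedback.
\end{itemize}

Several ingredients are known. Each channel is a saturated disturbance observer \cite{BS,Tut}, with a filter that rejects polynomial disturbances as in \cite{PJSB}. Its first-order cascade realization is in the spirit of \cite{KhalilCascade}. Closing loops on separate time scales under a condition on leading minors goes back to \cite{FF}, and the ideal feedback is the output assignment of \cite{Liberzon,Liu}. The new step is an estimate of the high derivatives of the input, which improves each time one more loop leaves saturation (Proposition~\ref{prop:fast}). It allows high-order rejection to take the place of a wide separation of the gains.

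{\bf Notations:} Smooth means $C^\infty$, $|\cdot|$ is the Euclidean or induced norm, and $D=d/dt$. The subscript ${<}k$ denotes the list of items with indices $1,\dots,k-1$. For a proper stable rational function $G$, $\|G\|_1$ is the $L^1$ norm of its impulse response, including the modulus of the feedthrough. For smooth signals, $v=G(D/\ell)w$ means $\pi(D/\ell)v=\pi_0(D/\ell)w$, where $G=\pi_0/\pi$ is a fixed representation with $\pi$ Hurwitz. No initial condition is implied.

\section{Preliminaries}
We study the smooth system
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, $f(0,0)=0$ and $h(0)=0$. Given integers $1\le\ur\le r_k\le\bar r$, $k=1,\dots,m$, put $d=\bar r-\ur$ and
\[
\zeta_k=\col(y_k,\dots,y_k^{(r_k-1)}),\quad
\mathbf y_k=\col(y_k,\dots,y_k^{(\bar r)}).
\]

\begin{assumption}\label{as:inv}
Along all solutions of \eqref{eq:plant} with smooth inputs, $y,\dots,y^{(\ur-1)}$ are fixed smooth functions of $x$, and
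\begin{equation}\label{eq:inv}
\begin{aligned}
\zeta_k&=H_k(x,\mathbf y_{<k}),\\
y_k^{(r_k)}&=\mathsf a_k(x,\mathbf y_{<k})+\mathsf b_k(x,\mathbf y_{<k})u
\end{aligned}
\end{equation}
for $k=1,\dots,m$, with globally defined smooth maps $H_k,\mathsf a_k,\mathsf b_k$.
\end{assumption}

Singh's inversion algorithm \cite{Singh} produces such identities when it is globally regular and ends at full rank; see \cite[Lemma~1]{Liu}.

Choose monic Hurwitz polynomials $q_k$ of degree $r_k$, and let
\[
e_k=q_k(D)y_k=y_k^{(r_k)}+K_k\zeta_k,
\]
$e=\col(e_1,\dots,e_m)$ and $\mathbf e_k=\col(e_k,\dots,e_k^{(\bar r-r_k)})$. Repeated differentiation of $y_k^{(r_k)}=e_k-K_k\zeta_k$ gives constant matrices $T_k,T_k'$ such that
\begin{equation}\label{eq:T}
\mathbf y_k=T_kH_k(x,\mathbf y_{<k})+T_k'\mathbf e_k .
\end{equation}
Define recursively $Y_k(x)=T_kH_k(x,Y_{<k}(x))$. Let $\bar a(x)$ and $\bar b(x)$ have the rows
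\[
\bar a_k=(\mathsf a_k+K_kH_k)(x,Y_{<k}(x)),\quad
\bar b_k=\mathsf b_k(x,Y_{<k}(x)).
\]
Evaluating \eqref{eq:inv} on the zero solution shows that $Y_k(0)=0$ and $\bar a(0)=0$.

\begin{assumption}\label{as:b}
For each compact $\Omega\subset\mathbb R^n$ there is a constant nonsingular $\Bh$ such that the leading principal minors of $\bar b(x)\Bh^{-1}$ are positive on $\Omega$.
\end{assumption}

The ideal feedback and the ideal closed loop are
\begin{equation}\label{eq:ideal}
u^*(x)=-\bar b(x)^{-1}\bar a(x),\qquad \dot x=f(x,u^*(x)).
\end{equation}
Along this loop $q_k(D)y_k\equiv0$ for every $k$. Indeed, if $e_i\equiv0$ for $i<k$, then \eqref{eq:T} gives $\mathbf y_{<k}=Y_{<k}(x)$, and hence $e_k=\bar a_k+\bar b_ku^*=0$. The outputs therefore decay, and stability of \eqref{eq:ideal} is a minimum-phase requirement.

\begin{assumption}\label{as:mp}
The origin of \eqref{eq:ideal} is globally asymptotically and locally exponentially stable.
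\end{assumption}

Write $x^*(t;x)$ for the flow of \eqref{eq:ideal}. Add $\int_0^\infty|x^*(t;x)|^2dt$ to a smooth proper Lyapunov function of \eqref{eq:ideal}; see \cite[Thms.~4.14 and 4.17]{Khalil}. The sum $V$ is proper and $C^1$, and on each compact set there are $\underline c,\bar c>0$ with
\begin{equation}\label{eq:V}
\begin{gathered}
\underline c|x|^2\le V(x)\le\bar c|x|^2,\qquad|\nabla V(x)|\le\bar c|x|,\\
\nabla V(x)f(x,u^*(x))\le-|x|^2 .
\end{gathered}
\end{equation}

To compare with earlier work, consider the normal form
\begin{equation}\label{eq:nf}
\begin{aligned}
\dot x_0&=f_0(x_0,\xi,u),\\
\dot\xi_{k,j}&=\xi_{k,j+1}+\sum_{i:\,r_i\le j}\delta^i_{k,j+1}(x)v_i,\quad 1\le j<r_k,\\
\dot\xi_{k,r_k}&=v_k,\qquad y_k=\xi_{k,1},\qquad v=a(x)+b(x)u,
\end{aligned}
\end{equation}
where $x=\col(x_0,\xi)$, $r_1\le\dots\le r_m$, $a(0)=0$ and $b(x)$ is invertible. The next proposition is proved in the Appendix.

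\begin{proposition}\label{prop:nf}
Suppose that \eqref{eq:nf} has the following properties.
\begin{itemize}
\item[(a)] Each $\delta^i_{k,j+1}$ depends only on the $\xi_{p,j'}$ with $1\le p\le m$ and $j'\le j$. If $f_0$ depends only on $(x_0,y)$, the multipliers may also depend on $x_0$.
\item[(b)] The $x_0$-subsystem is input-to-state stable (ISS) with input $\xi$, and the origin of $\dot x_0=f_0(x_0,0,u)$ is locally exponentially stable, both uniformly in $u$.
\end{itemize}
Then Assumption~\ref{as:inv} holds with $\ur=r_1$ and $\bar r=r_m$. For every choice of the $q_k$, we have $\bar b=b$ and Assumption~\ref{as:mp} holds.
\end{proposition}

\begin{remark}\label{rem:WK}
Every plant covered by \cite[Thm.~1]{WK} satisfies Assumptions~\ref{as:inv}--\ref{as:mp}. Output-dependent multipliers satisfy (a), and (b) follows from Assumption~1 of \cite{WK}. Under \eqref{eq:WKb}, each leading block of $b\Bh^{-1}$ is the identity plus a matrix of norm less than one, so its determinant is positive. $\square$
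\end{remark}

\section{Observer and Control Design}\label{sec:design}
Fix an integer $N\ge1$ and put $M=N+d$. The controller will have order
\begin{equation}\label{eq:order}
n_c=\sum_{k=1}^m(r_k+2N+d-1).
\end{equation}
Let $\mathcal C\subset\mathbb R^{n+n_c}$ be a compact set of initial states. Take $c>0$ with $V(x)\le c$ on $\mathcal C$, and let $\Omega=\{x:V(x)\le c+1\}$. Fix $\underline c,\bar c$ for $\Omega$ and put $R=\sqrt{(c+1)/\underline c}$. We regard $\Bh u$ as the input from now on, so that $\Bh=I$.

By Assumption~\ref{as:b}, near $\Omega$ there is a smooth factorization $\bar b=\mathsf L\mathsf U$, where $\mathsf L$ is unit lower triangular and $\mathsf U$ is upper triangular with positive diagonal. Choose $\gamma>0$ and $\mu\in(0,1)$ such that $0\le1-\gamma\mathsf U_{kk}\le\mu$ on $\Omega$ for all $k$. Define
\begin{equation}\label{eq:sigma}
\begin{aligned}
\sigma_k&=u_k-\gamma e_k,\\
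\phi_k(x,u)&=u_k-\gamma\big[\mathsf U(x)(u-u^*(x))\big]_k .
\end{aligned}
\end{equation}
The function $\phi_k$ is affine in $u$ and independent of $u_{<k}$. For some $C_0$ and all $x\in\Omega$,
\begin{equation}\label{eq:phi}
|\phi_k(x,u)|\le\mu|u_k|+C_0\Big(|x|+\sum_{i>k}|u_i|\Big).
\end{equation}
Channel $k$ will estimate $\sigma_k$ and feed the estimate back as $u_k$. An exact estimate would give $e_k=0$.

Choose $\Gamma>1$ and $\lambda$ with $\Gamma\mu<\lambda<1$. We use the filters
\begin{gather*}
W_k(s)=\sum_{j=0}^{N-1}\frac{\varpi_{k,j}}{1+j\theta s},\\
F_k(s)=\frac{W_k(s)}{(1+s)^{r_k}},\qquad Q_k(s)=\frac{F_k(s)}{(1+s)^M}.
\end{gather*}

\begin{lemma}\label{lem:Q}
There are $\theta\ge1$ and real $\varpi_{k,j}$ such that $\|F_k\|_1\le\Gamma$, $\|Q_k\|_1\le\Gamma$ and $1-Q_k(s)=s^NS_k(s)$, with $S_k$ proper and stable.
\end{lemma}
\begin{pf}
The last property holds if $W_k(s)=(1+s)^{M+r_k}+O(s^N)$ at $s=0$. With $0^0=1$, this is the Vandermonde system
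\[
\sum_{j=0}^{N-1}\varpi_{k,j}\,j^{p}=\binom{M+r_k}{p}(-\theta)^{-p},\quad 0\le p<N .
\]
Its solution tends to $(1,0,\dots,0)$ as $\theta\to\infty$. Hence $\sum_j|\varpi_{k,j}|\le\Gamma$ for large $\theta$. Each first-order lag has norm one, which gives both bounds.
\end{pf}

The gains are
\begin{equation}\label{eq:gains}
\ell_m=\kappa,\qquad \ell_k=g\,\ell_{k+1}^{1+d/N}\quad(1\le k<m),
\end{equation}
with $g,\kappa\ge1$ to be chosen. Note that $\ell_{k-1}^N=g^N\ell_k^M$.

The polynomials $s^j(1+s/\ell_k)^{r_k-j}$, $0\le j\le r_k$, form a basis of the polynomials of degree at most $r_k$. Let $p_{k,j}$ and $p'_{k,j}$ be the coordinates of $1$ and of $q_k$ in this basis. The change of basis is unit triangular, so these coordinates are polynomials in $1/\ell_k$. Put $\iota_{k,j}=p_{k,j}u_k-\gamma p'_{k,j}y_k$ and $w_{k,r_k}=\iota_{k,r_k}$. The observer of channel $k$ consists of
\begin{equation}\label{eq:obs1}
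\begin{aligned}
\dot\eta_{k,j}&=\ell_k(w_{k,j}-\eta_{k,j}),\\
w_{k,j-1}&=\ell_k(w_{k,j}-\eta_{k,j})+\iota_{k,j-1},\quad j=r_k,\dots,1,
\end{aligned}
\end{equation}
followed by
\begin{equation}\label{eq:obs2}
\begin{aligned}
\dot\eta'_{k,j}&=\frac{\ell_k}{j\theta}(w_{k,0}-\eta'_{k,j}),\quad 1\le j<N,\\
\hat\sigma_k&=\varpi_{k,0}w_{k,0}+\sum_{j=1}^{N-1}\varpi_{k,j}\eta'_{k,j}.
\end{aligned}
\end{equation}
We write $\eta$ for the vector of all $\eta_{k,j}$ and $\eta'_{k,j}$. The control is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
z_{k,0}&=\sat_k(\hat\sigma_k),\qquad u_k=z_{k,M},\\
\dot z_{k,j}&=\ell_k(z_{k,j-1}-z_{k,j}),\quad 1\le j\le M .
\end{aligned}
\end{equation}
Here $\sat_k$ is smooth, has a compactly supported derivative, equals the identity on $[-\lambda l_k,\lambda l_k]$, and satisfies $|\sat_k|\le l_k$. Since $\Gamma\mu<\lambda$, the levels can be chosen in the order $l_m,\dots,l_1$ so that $|z_{k,j}|\le l_k$ on $\mathcal C$ for $1\le j\le M$, and
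\begin{equation}\label{eq:levels}
\Gamma\Big[\mu l_k+C_0\Big(R+\sum_{i>k}l_i\Big)\Big]+1\le\lambda l_k .
\end{equation}
They do not depend on $g$ or $\kappa$.

\begin{remark}
Channel $k$ reads only $y_k$, and no function of the plant appears in the controller. In particular, the multipliers need not be known. Each first-order block uses $\ell_k$ once, although the blocks in \eqref{eq:obs1} have direct feedthrough. The lags in \eqref{eq:ctrl} are placed after the saturation so that $D^Mu_k=O(\ell_k^M)$ even while the observer peaks. $\square$
\end{remark}

\section{Stability Analysis}

\subsection{Triangular Form of the Loop Equations}
All closed-loop signals are smooth. From \eqref{eq:obs1},
\[
(1+D/\ell_k)(w_{k,j-1}-\iota_{k,j-1})=Dw_{k,j}.
\]
Eliminating $w_{k,1},\dots,w_{k,r_k}$ gives
\[
(1+D/\ell_k)^{r_k}w_{k,0}=\sum_{j=0}^{r_k}D^j(1+D/\ell_k)^{r_k-j}\iota_{k,j}=\sigma_k .
\]
Consequently
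\begin{equation}\label{eq:F}
\hat\sigma_k=F_k(D/\ell_k)\sigma_k .
\end{equation}
Call channel $k$ \emph{unsaturated} on an interval if $|\hat\sigma_k|\le\lambda l_k$ there. On such an interval, using $\gamma e_k=u_k-\sigma_k$, we have
\begin{align}
u_k&=Q_k(D/\ell_k)\sigma_k,\label{eq:Q}\\
\gamma e_k&=-\ell_k^{-N}S_k(D/\ell_k)D^N\sigma_k.\label{eq:S}
\end{align}

Put $E_k=\max_{i<k}|\mathbf e_i|$, with $E_1=0$, and
\[
\varepsilon_k=\sigma_k-\phi_k(x,u).
\]

\begin{lemma}\label{lem:alg}
There is a constant $C$, independent of the gains, such that
\[
|e_k-\bar b_k(x)(u-u^*(x))|\le CE_k,\qquad|\varepsilon_k|\le CE_k
\]
whenever $x\in\Omega$, $|u_i|\le l_i$ for all $i$, and $E_k\le1$.
\end{lemma}
\begin{pf}
By \eqref{eq:T} and induction on $i<k$, the vector $\mathbf y_i$ lies in a fixed compact set and $|\mathbf y_i-Y_i(x)|\le CE_k$. Substitution in \eqref{eq:inv} gives
\[
e_i=\bar b_i(x)(u-u^*(x))+O(E_k),\qquad i\le k .
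\]
This contains the first claim. Combine these equations with the $k$-th row of $\mathsf L^{-1}$, and use $|e_i|\le E_k$ for $i<k$. We obtain $e_k=[\mathsf U(u-u^*)]_k+O(E_k)$, which is the second claim.
\end{pf}

\subsection{Stability Analysis of the Fast Dynamics}
For $\varrho\in(0,1]$, a solution is \emph{at level} $\varrho$ at a given time if
\begin{equation}\label{eq:level}
V(x)\le(c+1)\varrho^2,\qquad|z_{k,j}|\le l_k\varrho
\end{equation}
for all $k$ and $0\le j\le M$. This implies $x\in\Omega$ and $|x|\le R\varrho$. Fix $\tau\in(0,1]$ and $P>0$. Throughout this subsection we assume:
\begin{itemize}
\item[(H)] On $[t_*-\tau,t_*]$ the solution is at level $\varrho$ and $|\eta|\le\kappa^P\varrho$.
\end{itemize}
The letter $C$ denotes constants that are independent of $g,\kappa,\tau,P,\varrho$ and of the solution. ``Large $\kappa$'' means larger than a threshold that may depend on $g,\tau,P$, but not on $\varrho$ or the solution. In particular $\kappa\ge1/\tau$. We write $\|v\|_t=\sup_{[t,t_*]}|v|$, $\Delta=\kappa^{-1/2}$ and
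\[
\Lambda(t)=\max\big\{\tau^{-1},(\|D^Mu\|_t/\varrho)^{1/M}\big\}.
\]
The function $\Lambda$ is nonincreasing and measures how fast the input varies after time $t$.

A signal $v$ is \emph{tame} if, for each $j\ge0$, $\|D^jv\|_{t_*-\tau}\le\kappa^{P_j}\varrho$ for large $\kappa$, with $P_j$ independent of $\kappa$, $\varrho$ and the solution. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:filter}
The signals $z_{k,j},\hat\sigma_k,\sigma_k,e_k,\phi_k,\varepsilon_k$ are tame. So are their derivatives, also after multiplication by powers of the gains. Suppose that $v=\sum_iG_i(D/\ell_k)v_i$ on $[t,t_*]$, where $t_*-\tau\le t\le t_*-\Delta$, the $G_i$ are fixed proper stable rational functions, and $v,v_i$ are tame. Then, for large $\kappa$,
\[
\|v\|_{t+\Delta}\le\sum_i\|G_i\|_1\|v_i\|_t+\varrho\exp(-\kappa^{1/4}).
\]
\end{lemma}

\begin{lemma}\label{lem:der}
Let $t_*-\tau\le t\le t_*-\tau/2$, and let $\psi$ be a fixed function that is smooth for $x$ near $\Omega$.
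\begin{itemize}
\item[(i)] If $\psi=\psi(x,u)$ and $\psi(0,0)=0$, then $\|D^j\psi\|_t\le C\varrho\Lambda(t)^j$ for $0\le j\le M$.
\item[(ii)] If $\psi=\psi(x)$, then $\|D^j\psi\|_t\le C\varrho\Lambda(t)^{j-1}$ for $1\le j\le M+1$.
\item[(iii)] $\|D^jy\|_t\le C\varrho\Lambda(t)^M$ for $0\le j\le\bar r+N$.
\end{itemize}
\end{lemma}

Let $\lambda'=(1+\lambda)/2$.

\begin{proposition}\label{prop:fast}
There is $g^*$, independent of $\tau$ and $P$, such that for $g\ge g^*$ and large $\kappa$, hypothesis (H) implies
\begin{align}
|z_{k,j}(t_*)|&\le\lambda' l_k\varrho\quad\text{for all $k$ and }0\le j\le M,\label{eq:c1}\\
|u(t_*)-u^*(x(t_*))|&\le C\tau^{-M}\kappa^{-N}\varrho .\label{eq:c2}
\end{align}
\end{proposition}
\begin{pf}
Put $t_k=t_*-\tau+k\tau/(2m)$ and $\ell_{m+1}=1/\tau$. We prove by induction on $k=0,\dots,m$ that
\begin{equation}\label{eq:ind}
\|\hat\sigma_i\|_{t_k}\le\lambda l_i\varrho\ \ (i\le k),\qquad\Lambda(t_k)\le C\ell_{k+1}.
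\end{equation}
Let $Z_i(t)=\|D^Mu_i\|_t/\varrho$. By \eqref{eq:ctrl} and \eqref{eq:level},
\begin{equation}\label{eq:apriori}
Z_i(t)\le(2\ell_i)^Ml_i .
\end{equation}
This gives \eqref{eq:ind} for $k=0$.

\emph{Step 1: the error of an unsaturated channel.} Suppose that channel $i$ is unsaturated on $[t,t_*]$, with $t_0\le t\le t_m$. For $j\le\bar r-r_i$, the signal $D^{N+j}\sigma_i$ is a linear combination of derivatives of $u_i$ of order at most $M$ and of $y_i$ of order at most $\bar r+N$. By Lemma~\ref{lem:der}, its norm is at most $C\varrho\Lambda(t)^M$. Differentiating \eqref{eq:S} $j$ times and applying Lemma~\ref{lem:filter}, we get
\begin{equation}\label{eq:e}
\|\mathbf e_i\|_{t+\Delta}\le C\varrho\Lambda(t)^M\ell_i^{-N}.
\end{equation}
The exponentially small remainder is absorbed because $\Lambda\ge1$ and $\ell_i$ grows polynomially in $\kappa$.

\emph{Step 2: channel $k$ leaves saturation.} Assume \eqref{eq:ind} for $k-1$, and let $t_{k-1}\le t\le t_m$. By \eqref{eq:e} and $\ell_{i-1}^N=g^N\ell_i^M$,
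\[
\|E_i\|_{t+\Delta}\le Cg^{-N}\varrho\,(\Lambda(t)/\ell_i)^M,\qquad i\le k .
\]
Since $\Lambda(t)\le C\ell_k\le C\ell_i$, the right side is at most one when $g^*$ is large. Lemma~\ref{lem:alg} then gives
\begin{equation}\label{eq:eps}
\|\varepsilon_i\|_{t+\Delta}\le Cg^{-N}\varrho\,(\Lambda(t)/\ell_i)^M,\qquad i\le k .
\end{equation}
Apply Lemma~\ref{lem:filter} to \eqref{eq:F}, with $\sigma_k=\phi_k+\varepsilon_k$. By \eqref{eq:phi}, \eqref{eq:levels} and \eqref{eq:eps},
\[
\|\hat\sigma_k\|_{t_{k-1}+2\Delta}\le\big(\lambda l_k-1+Cg^{-N}+\exp(-\kappa^{1/4})\big)\varrho .
\]
For large $g^*$ and $\kappa$ this is at most $\lambda l_k\varrho$. The first part of \eqref{eq:ind} follows.

\emph{Step 3: the input slows down.} Let $t_{k-1}+2\Delta\le t\le t_k$ and $i\le k$. Channel $i$ is unsaturated on $[t,t_*]$. With the proper function $\tilde Q_i(s)=s^MQ_i(s)$, equation \eqref{eq:Q} yields
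\begin{equation}\label{eq:DMu}
D^Mu_i=Q_i(D/\ell_i)D^M\phi_i+\tilde Q_i(D/\ell_i)(\ell_i^M\varepsilon_i).
\end{equation}
No derivative of $\varepsilon_i$ has to be estimated here. Since $\phi_i$ is affine in $u$, Leibniz' rule gives
\[
D^M\phi_i=(1-\gamma\mathsf U_{ii})D^Mu_i-\gamma\sum_{j>i}\mathsf U_{ij}D^Mu_j+\mathcal R_i .
\]
In each term of $\mathcal R_i$, a function of $x$ alone is differentiated at least once. Hence $\|\mathcal R_i\|_t\le C\varrho\Lambda(t)^{M-1}$ by Lemma~\ref{lem:der}. Apply Lemma~\ref{lem:filter} to \eqref{eq:DMu} from time $t+\Delta$, and use \eqref{eq:eps}:
\begin{multline}\label{eq:Zi}
Z_i(t+2\Delta)\le\Gamma\mu Z_i(t)+C\sum_{j>i}Z_j(t)\\
+C\Lambda(t)^{M-1}+Cg^{-N}\Lambda(t)^M .
\end{multline}
Choose $\vartheta\ge1$ with $\Gamma\mu+Cm/\vartheta\le\lambda$ for this $C$, and put $Z=\max_{i\le k}\vartheta^iZ_i$. The terms with $j>k$ in \eqref{eq:Zi} are bounded by \eqref{eq:apriori}. Therefore
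\[
Z(t+2\Delta)\le\lambda Z(t)+C\big[\ell_{k+1}^M+\Lambda(t)^{M-1}+g^{-N}\Lambda(t)^M\big].
\]
By \eqref{eq:apriori} and $\ell_{k+1}\ge1/\tau$, we also have
\begin{equation}\label{eq:LZ}
\Lambda(t)^M\le C\big(Z(t)+\ell_{k+1}^M\big).
\end{equation}
For each $\epsilon>0$, $\Lambda^{M-1}\le\epsilon\Lambda^M+\epsilon^{1-M}$. Taking $\epsilon$ small and $g^*$ large, both in terms of the constants $C$ only, we obtain
\[
Z(t+2\Delta)\le\lambda'Z(t)+C\ell_{k+1}^M .
\]
Between $t_{k-1}+2\Delta$ and $t_k$ this inequality can be iterated at least $\tau\sqrt\kappa/(4m)-2$ times. The initial value is at most $C\ell_1^M$, which grows polynomially in $\kappa$. Thus $Z(t_k)\le C\ell_{k+1}^M$ for large $\kappa$. By \eqref{eq:LZ}, the induction is complete.

\emph{Step 4: conclusion.} On $[t_m,t_*]$ we have $|z_{k,0}|\le\lambda l_k\varrho$ and $z_{k,j}=(1+D/\ell_k)^{-j}z_{k,0}$. Lemma~\ref{lem:filter} gives \eqref{eq:c1}. Moreover $\Lambda(t_m)\le C/\tau$, so \eqref{eq:e} gives $|\mathbf e_i(t_*)|\le C\tau^{-M}\kappa^{-N}\varrho$ for every $i$. Since $\bar b^{-1}$ is bounded on $\Omega$, the first inequality of Lemma~\ref{lem:alg} gives \eqref{eq:c2}.
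\end{pf}

\subsection{Stability Analysis of the Closed-Loop System}

\begin{theorem}\label{thm:main}
Let \eqref{eq:plant} satisfy Assumptions~\ref{as:inv}--\ref{as:mp}. Let $N\ge1$, let $\mathcal C\subset\mathbb R^{n+n_c}$ be compact, and design the controller \eqref{eq:gains}--\eqref{eq:levels} as in Section~\ref{sec:design}. There are $g^*,\alpha,C>0$ with the following property. For each $g\ge g^*$ and $\tau\in(0,1]$ there is $\kappa^*$ such that, for all $\kappa\ge\kappa^*$:
\begin{itemize}
\item[(i)] The origin of the closed loop is locally exponentially stable, and its region of attraction contains $\mathcal C$.
\item[(ii)] Every solution starting in $\mathcal C$ satisfies
\begin{align*}
|x(t)|+|u(t)|&\le Ce^{-\alpha t},&&t\ge0,\\
|u(t)-u^*(x(t))|&\le C\tau^{-M}\kappa^{-N}e^{-\alpha t},&&t\ge\tau .
\end{align*}
\end{itemize}
Moreover, for fixed $g\ge g^*$, $\sup_{t\ge0}|x(t)-x^*(t;x(0))|\to0$ as $\kappa\to\infty$, uniformly over $\mathcal C$.
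\end{theorem}
\begin{pf}
Take $g^*$ from Proposition~\ref{prop:fast}, and $\alpha>0$ with $\lambda'e^\alpha<1$ and $4\alpha\bar c\le1$. Let $C_1\ge1$ bound $|\nabla V(x)f(x,u)|$ for $x\in\Omega$ and $|u_k|\le l_k$. After enlarging $C$, it suffices to treat $\tau\le1/C_1$. Let $C_2\ge1$ bound $|\eta|$ on $\mathcal C$. For $\varrho_0\in(0,1]$ put
\[
\varrho(t)=\varrho_0\min\{1,e^{-\alpha(t-\tau)}\}.
\]

\emph{Claim.} For large $\kappa$, if $|\eta(0)|\le C_2\varrho_0$ and the solution is at level $\varrho_0$ on $[0,\tau]$, then it exists and is at level $\varrho(t)$ for all $t\ge0$.

Let $t_*\ge\tau$ be the supremum of the times up to which the solution exists and is at level $\varrho(t)$. Each state in \eqref{eq:obs1}--\eqref{eq:obs2} is a first-order lag with rate at least $\kappa/(N\theta)\ge2\alpha$. Its input is a linear combination of $u_k$, $y_k$ and the preceding states, with coefficients bounded by powers of $\kappa$. Also $\varrho(t')\le e^{\alpha(t-t')}\varrho(t)$ for $t'\le t$. Induction along the cascade gives a fixed $P$ such that, for large $\kappa$,
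\begin{equation}\label{eq:eta}
|\eta(t)|\le\kappa^P\varrho(t),\qquad 0\le t<t_* .
\end{equation}

Suppose that $t_*<\infty$. The state is bounded, so the solution extends beyond $t_*$. Hypothesis (H) holds with $\varrho=\varrho(t_*-\tau)\le e^\alpha\varrho(t_*)$. By \eqref{eq:c1}, $|z_{k,j}(t_*)|<l_k\varrho(t_*)$. If $V(x(t_*))=(c+1)\varrho(t_*)^2$, then \eqref{eq:V} and \eqref{eq:c2} give, at $t_*$,
\[
\dot V\le-V/\bar c+C\tau^{-M}\kappa^{-N}V<-2\alpha V
\]
for large $\kappa$, whereas $\varrho^2$ decays at rate $2\alpha$. Otherwise the inequality for $V$ in \eqref{eq:level} is strict. In both cases the solution stays at level $\varrho(t)$ beyond $t_*$. This contradiction proves the claim, and \eqref{eq:eta} holds for all $t$.

Consider a solution starting in $\mathcal C$. The saturation and the choice of $l_k$ give $|z_{k,j}|\le l_k$ at all times. Since $V(x(0))\le c$ and $\tau\le1/C_1$, the solution is at level one on $[0,\tau]$. The claim with $\varrho_0=1$, together with \eqref{eq:eta}, gives convergence to the origin and the first bound in (ii). Proposition~\ref{prop:fast}, applied at each $t_*\ge\tau$, gives the second.

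Now fix $\kappa$, and let $X$ be the closed-loop state. The closed-loop vector field is smooth and vanishes at zero. By Gronwall's inequality, for small $X(0)\ne0$ the hypotheses of the claim hold with $\varrho_0=C_\kappa|X(0)|\le1$, for some constant $C_\kappa$. Hence $|X(t)|\le C'_\kappa|X(0)|e^{-\alpha t}$, which completes (i).

Finally, both $x$ and $x^*$ remain in $\Omega$ and are bounded by $Ce^{-\alpha t}$. By (ii),
\[
\int_0^\infty|u-u^*(x)|\,dt\le C\tau+C\tau^{-M}\kappa^{-N}.
\]
Since $\tau$ is arbitrary and $g^*$ does not depend on it, this integral tends to zero as $\kappa\to\infty$, uniformly over $\mathcal C$. Gronwall's inequality on finite intervals and the exponential bound on the tails give the last assertion.
\end{pf}

\begin{corollary}\label{cor}
Let \eqref{eq:nf} satisfy (a) and (b) of Proposition~\ref{prop:nf}, and let $b$ satisfy Assumption~\ref{as:b}. This holds, in particular, under the hypotheses of \cite[Thm.~1]{WK}. Then for each $\epsilon\in(0,1]$ the conclusions of Theorem~\ref{thm:main} hold with
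\[
\kappa=\ell_m\le\dots\le\ell_1=O(\kappa^{1+\epsilon})
\]
and with a controller of order at most $C/\epsilon$, where $C$ depends only on $r_1,\dots,r_m$.
\end{corollary}
\begin{pf}
Use Proposition~\ref{prop:nf} and Remark~\ref{rem:WK}. By \eqref{eq:gains}, $\ell_1$ is proportional to $\kappa^{(1+d/N)^{m-1}}$. Take the least integer $N\ge1$ with $N\ge(m-1)d/\ln(1+\epsilon)$, and use \eqref{eq:order}.
\end{pf}

\begin{remark}\label{rem:family}
One controller serves any finite family of plants with the same $r_k,\ur,\bar r,q_k$ and $\Bh$. It suffices to take $\gamma,\mu,C_0,R$ valid for all of them, and then the largest $g^*$ and $\kappa^*$. Note also that $g^*$, $\kappa^*$ and the constants in Theorem~\ref{thm:main} depend on $N$. The comparison with \eqref{eq:WKgain} concerns growth in $\kappa$, and not the smallest stabilizing gains for a given plant. $\square$
\end{remark}

\section{A Lower Bound on the Gain Growth}
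We now show that the order must grow as the exponent approaches one. For $d\ge1$, consider the linear plants
\begin{equation}\label{eq:family}
\begin{gathered}
\dot y_1=u_1+\varsigma u_2,\qquad \dot\xi_1=\xi_2+\delta(u_1+\varsigma u_2),\\
\dot\xi_j=\xi_{j+1}\ \ (2\le j\le d),\qquad\dot\xi_{d+1}=u_2,\qquad y_2=\xi_1 .
\end{gathered}
\end{equation}
They have the form \eqref{eq:nf} with $r_1=1$ and $r_2=d+1$. We use five of them: the nominal plant $\delta=\varsigma=0$, and the four corners $\delta=\pm1$, $\varsigma=\pm1/2$.

Gains depend on the realization, so we measure speed by closed-loop quantities. For the nominal plant, let $L$ be the largest modulus of a closed-loop eigenvalue. Let $T(s)$ be the transfer function from a disturbance added to the second plant input to the controller output $-u_2$.

\begin{theorem}\label{thm:lower}
Let a proper linear time-invariant controller of order $n_c$, not necessarily decentralized, internally stabilize these five plants. If $|T(\mathrm i\omega)|\ge1/2$ for $|\omega|\le\omega_b$, where $\omega_b>0$, then
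\[
L\ge\tfrac1{10}\,\omega_b^{1+d/\nu}-\omega_b,\qquad \nu=n_c+d+2 .
\]
\end{theorem}
\begin{pf}
Write the controller as $u=-\mathsf K(s)y$, and let $\pi$ be the characteristic polynomial of its state matrix. Then $\pi\mathsf K_{ij}$ and $\pi\det\mathsf K$ are polynomials. Put $P_1=1/s$, $P_2=1/s^{d+1}$ and $\Pi=s^{d+2}\pi$. The plant transfer matrix is
\[
\mathsf P=\begin{pmatrix}P_1&\varsigma P_1\\ \delta P_1&P_2+\delta\varsigma P_1\end{pmatrix}.
\]
The closed-loop characteristic polynomial is monic of degree $\nu$ and equals
\[
\Pi\det(I+\mathsf P\mathsf K)=\chi_0+\delta\chi_1+\varsigma\chi_2+\delta\varsigma\chi_3,
\]
where
\begin{gather*}
\chi_0=\Pi(1+P_1\mathsf K_{11}+P_2\mathsf K_{22}+P_1P_2\det\mathsf K),\\
\chi_1=\Pi P_1\mathsf K_{12},\quad\chi_2=\Pi P_1\mathsf K_{21},\quad\chi_3=\Pi P_1\mathsf K_{22}.
\end{gather*}
Introduce the polynomials
\[
\psi_1=\Pi P_2(\mathsf K_{22}+P_1\det\mathsf K),\quad\psi_2=\Pi(1+P_2\mathsf K_{22}).
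\]
Then $T=\psi_1/\chi_0$, $\deg\psi_1\le\nu$, and $\psi_2$ is monic of degree $\nu$. Expanding both sides shows that
\begin{equation}\label{eq:id}
s^d\psi_1\psi_2=\chi_0\chi_3-\chi_1\chi_2 .
\end{equation}

For $p=\sum_jp_js^j$, use the submultiplicative norm $\|p\|=\sum_j|p_j|\omega_b^j$. The four corner polynomials are Hurwitz, so their coefficients are positive. Their averages with the weights $1,\delta,4\varsigma,4\delta\varsigma$ are $\chi_0,\chi_1,\chi_2,\chi_3$. Hence, with $A=\chi_0(\omega_b)=\|\chi_0\|$,
\[
\|\chi_1\|\le A,\qquad\|\chi_2\|\le2A,\qquad\|\chi_3\|\le2A .
\]
Let $\mathcal M(p)$ be the geometric mean of $|p|$ on the circle $|s|=\omega_b$, that is, the Mahler measure. It is multiplicative, it is at least $\omega_b^{\deg p}$ for monic $p$, and $\mathcal M(p)\le\|p\|\le2^{\deg p}\mathcal M(p)$ \cite{Mahler}. Thus \eqref{eq:id} gives
\begin{equation}\label{eq:mah}
\omega_b^{d+\nu}\,2^{-\nu}\|\psi_1\|\le4A^2 .
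\end{equation}

Bernstein's growth lemma \cite{RS} gives $|p(\pm\mathrm i)|\le(1+\sqrt2)^\nu\max_{[-1,1]}|p|$ for every complex polynomial $p$ of degree at most $\nu$. Apply it to $p(z)=\chi_0(\mathrm i\omega_bz)$. By the hypothesis on $T$,
\[
\|\psi_1\|\ge\tfrac12\max_{|\omega|\le\omega_b}|\chi_0(\mathrm i\omega)|\ge\tfrac12(1+\sqrt2)^{-\nu}A .
\]
Together with \eqref{eq:mah} and $\nu\ge3$, this yields
\[
A\ge\frac{\omega_b^{d+\nu}}{8(2+2\sqrt2)^\nu}\ge10^{-\nu}\omega_b^{d+\nu}.
\]
Since $A\le(\omega_b+L)^\nu$, the theorem follows.
\end{pf}

The theorem also applies to the linearization of any smooth time-invariant controller that stabilizes the five plants locally exponentially.

Our design attains the bound up to a constant factor in the excess exponent. For \eqref{eq:family} we may take $\Bh=I$ and $\gamma=1$. By Theorem~\ref{thm:main} and Remark~\ref{rem:family}, the linearized controller stabilizes all five plants for a fixed $g$ and all large $\kappa$. Its order is $4N+3d$. For the nominal plant,
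\[
\frac1{T(s)}=1+\frac{1-Q_2(s/\kappa)}{Q_2(s/\kappa)}\,\frac{s^{d+1}}{q_2(s)} .
\]
The last factor is bounded on the imaginary axis, and $Q_2(0)=1$. Thus we may take $\omega_b=c_0\kappa$ with a fixed $c_0>0$.

A nominal closed-loop eigenvalue in channel $k$ is either an eigenvalue of the loop opened at $z_{k,0}$, and then has modulus at most $\ell_k$, or it solves
\[
Q_k(s/\ell_k)\big(1-q_k(s)/s^{r_k}\big)=1 .
\]
The left side is $O(1/\ell_k)$ on $|s|\ge2\ell_k$. Hence $L\le2\ell_1=O(\omega_b^{1+d/N})$ for large $\kappa$. Among controllers of order $4N+3d$, the best exponent for this family therefore lies between
\[
1+\frac d{4N+4d+2}\qquad\text{and}\qquad1+\frac dN .
\]
The lower bound uses the uncertainty in $\delta$. It does not apply to controllers that know the multiplier, such as that of \cite{WK}.

\section{An Illustrative Example}
Consider the system
\begin{equation}\label{eq:ex}
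\begin{aligned}
\dot x_0&=-x_0+y_1y_2,&\dot\xi_{21}&=\xi_{22}+x_0v_1,\\
\dot\xi_{11}&=v_1,&\dot\xi_{22}&=\xi_{23}+\xi_{22}^2v_1,\\
y&=\col(\xi_{11},\xi_{21}),&\dot\xi_{23}&=v_2,
\end{aligned}
\end{equation}
where $v=a(x)+b(x)u$, the map $a$ is smooth with $a(0)=0$, and
\[
b(x)=\begin{pmatrix}1&\xi_{23}\\-\xi_{23}&1-\xi_{23}^2\end{pmatrix}.
\]
Here $r_1=1$, $r_2=3$ and $d=2$. The multipliers $x_0$ and $\xi_{22}^2$ satisfy (a) of Proposition~\ref{prop:nf}, and (b) is clear. Both leading principal minors of $b$ equal one. Theorem~\ref{thm:main} therefore applies with $\Bh=I$ and $\gamma=1$. With $q_1=s+1$ and $q_2=(s+1)^3$, the recovered behavior is $(D+1)y_1=0$, $(D+1)^3y_2=0$.

The zero dynamics of \eqref{eq:ex} is nontrivial, which excludes \cite{WIMS,WILK}. The multipliers are not functions of the output, which excludes \cite{WIS-TAC,WK}. In addition, \eqref{eq:WKb} fails for every $\Bh$ on any set containing points with $\xi_{23}=1$ and with $\xi_{23}=-1$. Indeed, the matrices satisfying \eqref{eq:WKb} form a convex set of invertible matrices, whereas these two values of $b$ have the average $\diag(1,0)$.

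For these chain lengths, the rule \eqref{eq:WKgain} gives $\ell_1\propto\kappa^3$, with an observer of order $8$. The present design gives the following values, where the error is that of Theorem~\ref{thm:main}(ii).
\begin{center}
\begin{tabular}{c|ccc}
$N$&order&$\ell_1$&input error\\\hline
$1$&$10$&$g\kappa^3$&$O(\kappa^{-1})$\\
$2$&$14$&$g\kappa^2$&$O(\kappa^{-2})$\\
$8$&$38$&$g\kappa^{5/4}$&$O(\kappa^{-8})$
\end{tabular}
\end{center}

\section{Conclusions}
Under a globally regular inversion structure, a minimum-phase assumption and a sign condition on leading principal minors, saturated linear filters stabilize an invertible MIMO system semiglobally and recover an ideal state feedback. The exponent relating the fastest gain to the slowest can be brought arbitrarily close to one by raising the controller order. For a two-channel family with an unknown multiplier, this increase in order is necessary. We have not treated measurement noise, or multipliers for which Assumption~\ref{as:inv} fails.

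\appendix

\subsection{Proof of Proposition \ref{prop:nf}}
Put $\xi_{k,r_k+1}=v_k$. We claim that, for $0\le j\le r_k$,
\begin{equation}\label{eq:Theta}
\xi_{k,j+1}=y_k^{(j)}+\Theta_{k,j},
\end{equation}
where $\Theta_{k,j}$ is a smooth function of
\begin{itemize}
\item the output derivatives of order less than $j$,
\item the $y_i^{(j)}$ with $r_i\le\min\{j,r_k-1\}$,
\item $x_0$, but only in the case $f_0=f_0(x_0,y)$,
\end{itemize}
and vanishes when all its output arguments vanish.

For $j=0$ take $\Theta_{k,0}=0$. Let $j\ge1$, and assume the claim for smaller indices. If $r_k=j$, then $\Theta_{k,j}=D\Theta_{k,j-1}$ has the required form. For $r_k>j$ we then take
\[
\Theta_{k,j}=D\Theta_{k,j-1}-\sum_{i:\,r_i\le j}\delta^i_{k,j+1}\cdot\big(y_i^{(r_i)}+\Theta_{i,r_i}\big).
\]
By (a) and the induction hypothesis, these multipliers involve only output derivatives of order less than $j$, and possibly $x_0$. This proves the claim. It also shows that $\Theta_{k,j}=0$ for $j<r_1$, so $y,\dots,y^{(r_1-1)}$ are functions of $x$.

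In $\Theta_{k,j}$, replace each argument $y_p^{(j')}$ with $j'<r_p$ by $\xi_{p,j'+1}-\Theta_{p,j'}$. Such an argument has $j'<j$. By induction on $j$, $\Theta_{k,j}$ becomes a function of $x$ and of derivatives $y_i^{(j')}$ with $r_i\le j'\le j$ and $r_i<r_k$. All of these have $i<k$. Hence \eqref{eq:Theta} gives \eqref{eq:inv}, with $\mathsf b_k$ equal to the $k$-th row of $b(x)$.

Along the ideal loop, each output derivative is bounded by $C|x(0)|e^{-\alpha_0t}$, with $\alpha_0>0$ and with $C$ uniform on bounded sets of initial states. If $f_0=f_0(x_0,y)$, the ISS estimate can be applied with the other components of $\xi$ set to zero, so $x_0$ is uniformly bounded. In either case \eqref{eq:Theta} gives $|\xi(t)|\le C|x(0)|e^{-\alpha_0t}$. The ISS property then gives completeness and global asymptotic stability.

By (b), $f_0(0,0,u)=0$ for all $u$, and $A_0=\partial f_0/\partial x_0(0,0,0)$ is Hurwitz. Thus $\dot x_0=A_0x_0+O(|\xi|+|x_0|^2)$ near the origin. With the bound on $\xi$, this gives local exponential stability. \hfill$\square$

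\subsection{Proof of Lemma \ref{lem:filter}}
Under (H), $(x,u)$ stays in a fixed compact set. The closed-loop vector field $\mathcal F$ is built from $f$, $h$, the saturations, and linear maps whose coefficients are bounded by powers of $\kappa$. Along the solution, $|\mathcal F|/\varrho$ and each partial derivative of $\mathcal F$ are therefore bounded by powers of $\kappa$. The same is true with $\mathcal F$ replaced by $y$, $z_{k,j}$, $\hat\sigma_k$ or $\phi_k$, regarded as functions of the closed-loop state. By the chain rule, every term in a time derivative of these functions contains a factor $\mathcal F$. Since $\varrho\le1$, they are tame. Tameness is preserved by linear combinations, differentiation and multiplication by powers of the gains. This covers $e_k$, $\sigma_k$ and $\varepsilon_k$.

For the inequality, put the $G_i$ over a common Hurwitz denominator, rescale time by $\ell_k$, and use the observer canonical form. Its state at time $t$ is a fixed linear function of finitely many $(D/\ell_k)^jv(t)$ and $(D/\ell_k)^jv_i(t)$. It is thus bounded by $\kappa^{P'}\varrho$ for some $P'$. The forced response is at most $\sum_i\|G_i\|_1\|v_i\|_t$. After time $t+\Delta$, the free response is at most $C\kappa^{P'}\varrho\exp(-c'\sqrt\kappa)$ for a fixed $c'>0$. For large $\kappa$ this is less than $\varrho\exp(-\kappa^{1/4})$. \hfill$\square$

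\subsection{Proof of Lemma \ref{lem:der}}
For $0<\tau'\le t_*-t$, Taylor's formula on subintervals of length $\tau'$ gives the Landau--Kolmogorov inequality
\[
\|D^ju\|_t\le C\big((\tau')^{-j}\|u\|_t+(\tau')^{M-j}\|D^Mu\|_t\big)
\]
for $0\le j\le M$, with $C$ depending only on $M$ and $m$. The choice $\tau'=1/(2\Lambda(t))\le\tau/2$ yields $\|D^ju\|_t\le C\varrho\Lambda(t)^j$.

Using $\dot x=f(x,u)$, we can write $D^j\psi(x,u)$ as a finite sum of terms of the form
\[
\tilde\psi(x,u)\prod_pD^{j_p}u_{i_p},\qquad j_p\ge1,\quad\sum_pj_p\le j,
\]
with $\tilde\psi$ smooth. If the product is empty, then $\tilde\psi(0,0)=0$, because $\psi$ and $f$ vanish at the origin. Since $|x|+|u|\le C\varrho$ and $\varrho\le1\le\Lambda(t)$, every term is at most $C\varrho\Lambda(t)^j$. This proves (i).

Part (ii) is (i) applied to $\nabla\psi(x)f(x,u)$. For (iii), recall that $y,\dots,y^{(\ur-1)}$ are functions of $x$ that vanish at zero. Apply (ii) to the last of them, and use $\ur+M=\bar r+N$. \hfill$\square$

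\end{document}
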